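\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sm}{\operatorname{sum}}
\newcommand{\dW}{d_{\rm W}}
\newcommand{\Rdep}{R_{\rm dep}}
\newcommand{\Rind}{R_{\rm ind}}

\begin{document}

\title{The Price of Dependence for Chance Constrained Programs in Nonstationary Environments}
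\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex chance constrained programs in $n$ variables whose uncertainty is observed along one trajectory of a nonstationary process. Robust sample average approximation (SAA) handles independent samples whose distributions obey a Wasserstein variation budget. We impose the budget on the conditional distributions given the past, and assume neither independence nor mixing. The robust SAA with a common radius can then fail with probability one, however large the radius. We propose a sequential method that restores feasibility and costs no more than a robust version of the original program. Its sample size is polynomial in $n$ and independent of the dimension of the uncertainty, and it needs no Lipschitz, margin, or VC assumption. Our main result determines, up to absolute constants, how much robustness any method with such a guarantee must pay for. For a constant budget $\rho_0$ and a risk slack $\theta$, the smallest attainable radius is $\Theta(\rho_0/\theta)$ for independent samples and $\Theta(n\rho_0/\theta)$ for dependent samples. No increase in the sample size removes the factor $n$.
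\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the chance constrained program
\begin{equation}\label{eq:ccp}
\underset{x\in\Xcal}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \Pr\big(g(x,\bxi)\le 0\big)\ge 1-\epsilon,
\end{equation}
where $\Xcal\subset\R^n$ is convex, $f$ and $g$ are convex in $x$, and the random vector $\bxi$ takes values in $\Xi\subseteq\R^d$. The distribution of $\bxi$ is unknown, and the decision must be computed from past observations.

When the observations are independent and identically distributed (i.i.d.), problem \eqref{eq:ccp} can be handled by sample average approximation (SAA) \cite{luedtke} or by the scenario approach \cite{calafiore,campi08,campi11}. The guarantees of the scenario approach rest on convexity alone. Its sample size does not involve $d$, a Lipschitz constant, a constraint margin, or a VC dimension. If the sampling distribution differs from the distribution of interest, each sampled constraint can be enforced on a ball around its sample \cite{erdogan}. Yan, Parise, and Bitar \cite{ypb} developed this idea for environments that drift. They bound the Wasserstein distance between distributions $k$ periods apart by a budget $\rho(k)$, and show that radii $\rho(k)/\theta$ compensate for the drift at a loss of $\theta$ in the risk level. Their bounds cover finite $\Xcal$, and Lipschitz constraints enforced with a margin. Scenario programs under drift are studied in \cite{shukla}, and weighted Wasserstein ambiguity sets in \cite{keehan}.

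In the model of \cite{ypb} the samples are independent, so the path of the environment is fixed before any of them is drawn. This excludes environments that react to their own history, such as demand that responds to earlier demand or equipment whose wear depends on earlier loads. Existing results do not settle what happens in that case. The risk bounds for dependent data in \cite{lauer} rely on uniform complexity measures, which convexity does not control. The model in \cite{zhu} lets the distribution depend on the current decision rather than on the whole history. Blanc and Valiant \cite{blanc} reduce data-dependent perturbations to data-independent ones, but with a sample size that grows with the size of the domain. We ask whether a guarantee based on convexity alone survives dependence, and what it costs.

\subsubsection*{Summary of Contributions}
We keep the variation budget of \cite{ypb} and apply it to conditional distributions. First, we show that the robust SAA with a common radius can fail with probability one, already for $n=2$ and for an arbitrarily small budget (Proposition~\ref{prop:fail}). Second, we give a method that is valid for every process obeying the budget (Theorem~\ref{thm:upper}). It fixes one coordinate of the decision at a time, each on a new block of data. Third, we show that every method with a sample size independent of $d$ needs a robustness radius that grows linearly in $n$ (Theorem~\ref{thm:lower}). For a constant budget $\rho_0$, the smallest attainable radii for independent and for dependent samples therefore satisfy
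\[
\frac{\rho_0}{\theta}\le \Rind\le \frac{4\rho_0}{\theta},
\qquad
\frac{n\rho_0}{20\,\theta}\le \Rdep\le \frac{208(n+2)\rho_0}{\theta}.
\]

Several tools come from earlier work. The coupling of the observations to i.i.d.\ samples follows \cite{erdogan,ypb}. Coordinates are fixed one at a time, for a different purpose, in the private center point algorithm of \cite{beimel}. The lower bound uses the first position at which two words differ, as in the stepping-up construction of Erd\H{o}s, Hajnal, and Rado \cite{ehr}. That device also underlies lower bounds in discrete geometry \cite{elias} and in differential privacy \cite{bun}.

\subsubsection*{Organization}
Section~\ref{sec:model} introduces the model and examines the robust SAA with and without independence. Section~\ref{sec:upper} presents the sequential method and its guarantee. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} lists the remaining questions.

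\subsubsection*{Notation}
We write $[m]:=\{1,\dots,m\}$ and $(a)_+:=\max\{a,0\}$. The integers modulo $q$ are denoted by $\Z_q$, and the convex hull by $\conv$. Samples are set in boldface. The distribution function of a binomial variable with $N$ trials and success probability $p$ is $\Phi(\,\cdot\,;p,N)$. The 1-Wasserstein distance $\dW(\dist,\dist')$ is the minimum of $\E\|\bxi-\bxi'\|$ over all couplings of $\dist$ and $\dist'$.

\section{Robust Sample Average Approximation in History-Dependent Environments}\label{sec:model}

Throughout, we fix risk levels $0\le\alpha<\epsilon\le 1/2$ and a confidence parameter $\delta\in(0,1/2)$, and we set
\[
\theta:=\epsilon-\alpha,\qquad \beta:=\alpha+\theta/2 .
\]
An \emph{instance} consists of $\Xcal$, $f$, a Borel function $g$, a closed set $\Xi\subseteq\R^d$, and a norm on $\R^d$. The dimension $d$ and the norm are arbitrary. Every instance satisfies the following assumption.

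\begin{ass}\label{ass:convex}
The set $\Xcal\subset\R^n$ is compact and convex, $f$ is continuous and convex, and $\{x\in\Xcal\mid g(x,u)\le0\}$ is closed and convex for every $u\in\Xi$.
\end{ass}

\subsection{History-Dependent Data-Generation Model}

Let $\bxi_1,\bxi_2,\dots$ be a stochastic process in $\Xi$, and let $\dist_i$ be the conditional distribution of $\bxi_i$ given $\bxi_1,\dots,\bxi_{i-1}$. The process is \emph{admissible} if, almost surely,
\begin{equation}\label{eq:budget}
\dW(\dist_i,\dist_{i+k})\le\rho(k)\qquad\text{for all } i,k\ge1,
\end{equation}
where $\rho$ is a known nondecreasing function with $\rho(1)>0$. For independent samples this is the model of \cite{ypb}. In general the measures $\dist_i$ with $i\ge 2$ are random. After $N$ observations, the violation probability of a decision $x$ is
\[
v(x):=\dist_{N+1}\{u\mid g(x,u)>0\}.
\]

To describe robust constraints, define the \emph{clearance} of $x$ at $u$, and the associated sets, by
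\[
\psi(x,u):=\inf\{\|u-u'\|\mid u'\in\Xi,\ g(x,u')>0\},\qquad
C(u,r):=\{x\in\Xcal\mid\psi(x,u)\ge r\},
\]
with $\inf\emptyset=\infty$. Thus $C(u,r)$ consists of the decisions that satisfy the constraint throughout the open ball of radius $r$ around $u$ in $\Xi$. It is closed and convex, and
\begin{equation}\label{eq:lip}
\psi(x,u)\le\psi(x,u')+\|u-u'\|.
\end{equation}
The clearance is upper semicontinuous in $x$ and continuous in $u$, so it is jointly Borel. The \emph{robust violation probability} at radius $R>0$ is
\[
v^R(x):=\dist_{N+1}\{u\mid x\notin C(u,R)\}.
\]

A \emph{method} receives the instance and $\bxi_1,\dots,\bxi_N$. It may randomize, and it either returns a point $\widehat x\in\Xcal$ or abstains. We measure its conservatism by the radius of the robust program with which it can compete.

\begin{defn}\label{def:valid}
A method is \emph{$R$-valid} if, for every instance and every admissible process, the following both hold with probability at least $1-\delta$.
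\begin{enumerate}
\item[(i)] If a point $\widehat x$ is returned, then $v(\wideh x)\le\epsilon$.
\item[(ii)] If the set $\{x\in\Xcal\mid v^R(x)\le\alpha\}$ is nonempty, then a point $\widehat x$ is returned, and $f(\widehat x)\le f(x)$ for every $x$ in that set.
\end{enumerate}
The \emph{critical radius} $\Rdep$ is the infimum of those $R$ for which an $R$-valid method exists with some finite $N$. The radius $\Rind$ is defined in the same way, using only admissible processes with independent samples.
\end{defn}

The sample size in Definition~\ref{def:valid} may depend in any way on $n,\rho,\alpha,\epsilon,\delta$, and $R$. As in the scenario approach, it may not depend on the instance.

\subsection{Independent Samples}

We first collect three tools. The first is a smoothed risk. Given $R$, draw radii $r_1,\dots,r_N$ uniformly from $[0,R)$, independently of each other and of the data, and put
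\[
C_i:=C(\bxi_i,r_i),\qquad
V_i(x):=\int\Big(1-\frac{\psi(x,u)}{R}\Big)_+\dist_i(du).
\]
Then $V_i(x)$ is the conditional probability that $x\notin C_i$, given the past. By Fatou's lemma, $V_i$ is lower semicontinuous. The integrand is $1/R$-Lipschitz in $u$, and therefore
\begin{equation}\label{eq:soft}
|V_i(x)-V_j(x)|\le \frac{\dW(\dist_i,\dist_j)}{R},
\qquad v(x)\le V_{N+1}(x)\le v^R(x).
\end{equation}

The second tool is a tail bound. Let $b_1,\dots,b_M$ be $\{0,1\}$-valued, and let $q_i$ be the conditional mean of $b_i$ given the past. Stochastic comparison with a binomial variable and Chernoff's bound give
\begin{equation}\label{eq:tail}
\begin{aligned}
\Pr\Big(\sum\nolimits_i b_i>\beta M\Big)&\le e^{-M\theta^2/(32\epsilon)} &&\text{if every } q_i\le\beta-\theta/4,\\
\Pr\Big(\sum\nolimits_i b_i\le\beta M\Big)&\le e^{-M\theta^2/(32\epsilon)} &&\text{if every } q_i\ge\beta+\theta/4.
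\end{aligned}
\end{equation}

The third tool is the standard bound on the number of support constraints \cite{calafiore}. The \emph{$\phi$-minimizer} of a nonempty compact set is its point with the lexicographically smallest value of $(\phi(x),x_1,\dots,x_n)$.

\begin{lem}\label{lem:helly}
Let $A\subset\R^n$ be compact and convex, let $\phi$ be continuous and convex on $A$, and let $D_1,\dots,D_m$ be closed convex sets. For $T\subseteq[m]$, let $y_T$ be the $\phi$-minimizer of $A\cap\bigcap_{i\in T}D_i$ whenever this set is nonempty. For every such $T$ there is a set $B\subseteq T$ with $|B|\le n$ such that $y_{T'}=y_T$ whenever $B\subseteq T'\subseteq T$.
\end{lem}

\begin{proof}
The points of $A$ that strictly precede $y_T$ form a convex set $W$. The sets $W$ and $A\cap D_i$, $i\in T$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. It includes $W$, because all the other sets contain $y_T$. Let $B$ index its remaining members.
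\end{proof}

These tools give the baseline for our comparison. The upper bound below is the usual union bound over support sets.

\begin{prop}\label{prop:ind}
There is an $N_0\le cn$, with $c$ depending only on $\alpha,\epsilon,\delta$, such that
\[
\rho(1)/\theta\le\Rind\le4\rho(N_0)/\theta .
\]
\end{prop}

\begin{proof}
Take $R=4\rho(N)/\theta$, so that $|V_i-V_{N+1}|\le\theta/4$ for $i\in[N]$. Return the $f$-minimizer of the robust SAA set
$\{x\in\Xcal\mid x\notin C_i\text{ for at most }\beta N\text{ indices } i\}$,
and abstain if this set is empty. By Lemma~\ref{lem:helly}, a returned point is the $f$-minimizer $y_B$ of $\Xcal\cap\bigcap_{i\in B}C_i$ for some $|B|\le n$. Condition on the sets indexed by $B$. If $V_{N+1}(y_B)>\epsilon$, each remaining set excludes $y_B$ independently with probability at least $\beta+\theta/4$. Hence (i) fails with probability at most $(eN/n)^n\,\Phi(\beta N;\beta+\theta/4,N-n)$. For (ii), apply \eqref{eq:tail} to the $f$-minimizer of the deterministic set $\{V_{N+1}\le\alpha\}$, which contains $\{v^R\le\alpha\}$. The two failure probabilities sum to at most $\delta$ when $N$ is a sufficiently large constant multiple of $n$.

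Now let $R<\rho(1)/\theta$. Take $\Xi=\{0,R\}$, $\Xcal=[0,R]^n$, $f(x)=x_1$, and $g(x,u)=u-x_1$. Let $\dist_i\{R\}=\alpha$ for $i\le N$. If the distribution never changes, (ii) requires a returned point with $\widehat x_1=0$. It is also admissible to raise the mass at $R$ slightly above $\epsilon$ from time $N+1$ on, and then (i) forbids $\widehat x_1=0$. The data have the same law in both cases, and $\delta<1/2$. So no method is $R$-valid.
\end{proof}

\subsection{Dependent Samples}

For a constant budget, the rule of \cite{ypb} gives all samples the same radius. Without independence, no common radius is safe.

\begin{prop}\label{prop:fail}
Fix $N$, a radius $r>0$, and a level $\alpha'\in[0,1)$. There are an instance with $n=2$ and an admissible process with the following properties. Some decision satisfies the constraint for all $u\in\Xi$, and with probability one the minimizer $\widehat x$ of $f$ over
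\[
\{x\in\Xcal\mid x\notin C(\bxi_i,r)\text{ for at most }\alpha'N\text{ indices } i\}
\]
has $v(\widehat x)>\epsilon$.
\end{prop}

\begin{proof}
Choose an integer $q>N/(1-\epsilon)$. Assign distinct points $P_w=(t_w,t_w^2)$, with $t_w\in(0,1)$, to the words $w\in[q]^N$. For a set $W$ of words, let $Q(W)$ be the convex hull of $(1,1)$ and $\{P_w\mid w\in W\}$. Note that $P_w\in Q(W)$ only if $w\in W$. Put $\Xcal=Q([q]^N)$ and $f(x)=x_1$.

Form a weighted tree as follows. Join a hub to vertices $c_\mu$, $\mu\in[q]$, by edges of length $2r$. Let $\Delta=\min\{\rho(1),r\}/2$. For each nonempty word $w$ of length at most $N$ with last letter $\mu$, attach a path $c_\mu,u_w,u'_w$ with edge lengths $\Delta$ and $r-\Delta$. Let $\Xi$ consist of the vertices other than the hub. Like every finite metric space, it embeds isometrically in some $(\R^d,\|\cdot\|_\infty)$. At $c_\mu$ and $u_w$, let $g$ be the distance to $Q(\text{words containing }\mu)$. At $u'_w$, let $g$ be the distance to the smaller set $Q(\text{words beginning with }w)$. The point $(1,1)$ satisfies all these constraints.

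Let $\mu_1,\mu_2,\dots$ be i.i.d.\ uniform on $[q]$. Set $\bxi_i=u_{\mu_1\cdots\mu_i}$ for $i\le N$, and $\bxi_i=c_{\mu_i}$ for $i>N$. Every $\dist_i$ is within $\Delta$ of the uniform distribution on the points $c_\mu$, so \eqref{eq:budget} holds. The ball of radius $r$ around $u_w$ stays in one branch of the tree, and $u'_w$ is the only primed vertex in it. Hence $C(\bxi_i,r)=Q(\text{words beginning with }\mu_1\cdots\mu_i)$. These sets decrease with $i$, so the robust SAA set is one of them, and $\widehat x=P_w$ for some word $w$. Since $w$ has at most $N$ distinct letters, $v(\widehat x)\ge1-N/q>\epsilon$.
\end{proof}

\section{Sequential Robust Approximation}\label{sec:upper}

Proposition~\ref{prop:fail} shows that the optimal \emph{solution} of a sampled program cannot be trusted. Its optimal \emph{value} is more reliable. We will see that, with suitable discarding, this value lies between the objective values of two points of small risk. By convexity it is then attained at a third such point. We can therefore commit to one coordinate of the decision, and use later data for the next.

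\subsection{The Method}

Let $N=(n+1)m+M$ with $m\ge n$. Divide the first $(n+1)m$ periods into the blocks $I_j:=\{jm+1,\dots,(j+1)m\}$, $j=0,\dots,n$. Put $\phi_0:=f$, and $\phi_j(x):=x_j$ for $j\in[n]$. The sets $C_i$ are formed with random radii as above.

\emph{Generation.} Start with $\mathcal A_0:=\{\Xcal\}$. At stage $j=0,\dots,n$, consider every $A\in\mathcal A_j$ and every $B\subseteq I_j$ with $|B|\le n$. If the convex program
\begin{equation}\label{eq:stageprog}
a:=\min\Big\{\phi_j(x)\ \Big|\ x\in A\cap\bigcap\nolimits_{i\in B}C_i\Big\}
\end{equation}
is feasible, add a \emph{child} of $A$ to $\mathcal A_{j+1}$. The child is $\{x\in A\mid f(x)\le a\}$ if $j=0$, and $\{x\in A\mid x_j=a\}$ otherwise. The members of $\mathcal A_{n+1}$ are singletons. Their elements form a list $\Lcal$ with
\begin{equation}\label{eq:list}
|\Lcal|\le(em/n)^{n(n+1)}.
\end{equation}

\emph{Selection.} Accept a point of $\Lcal$ if it lies outside at most $\beta M$ of the last $M$ sets $C_i$. Return an accepted point of least cost, and abstain if there is none. This step is a robust SAA over a finite set, as in \cite{ypb}.

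\subsection{Feasibility and Cost}

We need a form of the sampling-and-discarding bound \cite{campi11} that can be summed over stages. Its proof uses random subsets in the manner of Clarkson and Shor \cite{clarkson}.\footnote{As is customary in scenario optimization, we do not discuss the measurability of minimizers; see \cite[Appendix~C]{grammatico}.}

\begin{lem}\label{lem:discard}
In the setting of Lemma~\ref{lem:helly}, let $D_1,\dots,D_m$ be independent copies of a random closed convex set $D$ that always contains a fixed point of $A$. Put $w(y):=\Pr(y\notin D)$. There is a random variable $Z>0$ with $\E Z=1$ such that, for all $T\subseteq[m]$ simultaneously,
\[
m\,w(y_T)\le4\ln Z+4n+8(m-|T|)\ln2 .
\]
\end{lem}

\begin{proof}
For $S\subseteq[m]$, let $k_S$ be the number of sets $D_i$ that exclude $y_S$. Define
\[
Z:=2^{-m}\sum_{S\subseteq[m]}2^{-k_S}\big(1-w(y_S)/2\big)^{-(m-|S|)}.
\]
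Given the sets indexed by $S$, the count $k_S$ is binomial with $m-|S|$ trials and success probability $w(y_S)$. Each summand therefore has mean one, and $\E Z=1$.

Fix $T$, put $k=m-|T|$, and take $B$ from Lemma~\ref{lem:helly}. At least $2^{m-k-n}$ sets $S$ satisfy $B\subseteq S\subseteq T$. Each has $y_S=y_T$ and $k_S\le k$, and the average of $m-|S|$ over them is at least $(m-n)/2$. By Jensen's inequality,
\[
Z\ge2^{-n-2k}\exp\big(w(y_T)(m-n)/4\big).
\]
Take logarithms, and use $w\le1$ and $1+4\ln2<4$.
\end{proof}

The analysis uses auxiliary uniform random variables, one per period, that are independent of each other, the data, and the radii. Let $\Fcal_i$ be generated by the samples, radii, and auxiliary variables up to time $i$. The conditional distribution of $\bxi_i$ given $\Fcal_{i-1}$ is still $\dist_i$. The next lemma shows that a set containing a point of small risk has a child with the same property.

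\begin{lem}\label{lem:stage}
Fix a stage $j$ and put $t=jm$. Let $A\in\mathcal A_j$ and $z\in A$ be $\Fcal_t$-measurable. There are a child $A'$ of $A$ defined by a value $a\le\phi_j(z)$, a point $z'\in A'$, and random variables $Z_j>0$ and $k_j\ge0$, all $\Fcal_{t+m}$-measurable, such that
\begin{equation}\label{eq:stage}
V_{t+m+1}(z')\le V_{t+1}(z)+\frac{\rho(m)}{R}+\frac{4\ln Z_j+4n+8k_j\ln2}{m},
\end{equation}
where $\E[Z_j\mid\Fcal_t]=1$ and $\E[2^{k_j}\mid\Fcal_t]\le e^{3m\rho(m)/R}$.
\end{lem}

\begin{proof}
We first couple the block to an i.i.d.\ sample. For $i\in I_j$, use the $i$-th auxiliary variable to generate $\bfeta_i$ so that, given $\Fcal_{i-1}$, the pair $(\bxi_i,\bfeta_i)$ is an optimal coupling of $\dist_i$ and $\dist_{t+1}$. Optimal couplings can be selected measurably \cite[Corollary~5.22]{villani}. Put
\[
\Delta_i:=\|\bxi_i-\bfeta_i\|,\qquad s_i:=(r_i-\Delta_i)\bmod R,\qquad G_i:=C(\bfeta_i,s_i).
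\]
Then $\E[\Delta_i\mid\Fcal_{i-1}]\le\rho(m)$. Given $\Fcal_{i-1}$, $\bxi_i$, and $\bfeta_i$, the radius $s_i$ is uniform on $[0,R)$. It follows that, given $\Fcal_t$, the sets $G_i$ are i.i.d., and each excludes a given point $x$ with probability $V_{t+1}(x)$. Define $D_i:=G_i$ if $z\in G_i$, and $D_i:=\Xcal$ otherwise. Given $\Fcal_t$, these sets satisfy the hypotheses of Lemma~\ref{lem:discard} with $\phi=\phi_j$. Let $w$ and $Z_j$ be as in that lemma.

Call $i\in I_j$ \emph{exceptional} if
\[
r_i<\Delta_i\qquad\text{or}\qquad \psi(z,\bxi_i)<r_i\le\psi(z,\bxi_i)+2\Delta_i .
\]
Given $\Fcal_{i-1}$, this has probability at most $3\rho(m)/R$. The number $k_j$ of exceptional indices thus satisfies $\E[2^{k_j}\mid\Fcal_t]\le(1+3\rho(m)/R)^m\le e^{3m\rho(m)/R}$. Let $T$ be the set of the other indices in $I_j$, and let $S:=\{i\in I_j\mid z\in C_i\}$. We claim that
\begin{equation}\label{eq:sandwich}
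z\in A\cap\bigcap\nolimits_{i\in S}C_i\ \subseteq\ A\cap\bigcap\nolimits_{i\in T}D_i .
\end{equation}
To see this, let $i\in T$. If $z\notin G_i$, then $D_i=\Xcal$. If $z\in G_i$, then
$r_i=s_i+\Delta_i\le\psi(z,\bfeta_i)+\Delta_i\le\psi(z,\bxi_i)+2\Delta_i$.
Since $i$ is not exceptional, $r_i\le\psi(z,\bxi_i)$, which means that $i\in S$. Moreover, \eqref{eq:lip} gives $C_i\subseteq G_i=D_i$. This proves \eqref{eq:sandwich}.

Let $a$ be the minimum of $\phi_j$ over the smaller set in \eqref{eq:sandwich}. By Lemma~\ref{lem:helly}, it is one of the values \eqref{eq:stageprog}, so it defines a child $A'$. Let $y$ be the $\phi_j$-minimizer of the larger set. Then $\phi_j(y)\le a\le\phi_j(z)$, and some point $z'$ of the segment $[y,z]$ has $\phi_j(z')=a$. In particular, $z'\in A'$.

A convex set that excludes $z'$ either excludes $z$, or contains $z$ and excludes $y$. Applied to a fresh copy of $G_i$, this gives $V_{t+1}(z')\le V_{t+1}(z)+w(y)$. Lemma~\ref{lem:discard} bounds $w(y)$, and \eqref{eq:soft} gives $V_{t+m+1}\le V_{t+1}+\rho(m)/R$. Together these prove \eqref{eq:stage}.
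\end{proof}

\begin{thm}\label{thm:upper}
Put $\bar\rho:=(n+1)\rho(m)+\rho(M)$. The sequential method is $R$-valid if $R\ge208\,\bar\rho/\theta$ and
\[
m\ge\frac{32}{\theta}\Big(n(n+1)+3\ln\frac4\delta\Big),\qquad
M\ge\frac{32\epsilon}{\theta^2}\Big(n(n+1)\ln\frac{em}{n}+\ln\frac4\delta\Big).
\]
\end{thm}

\begin{proof}
Put $t=(n+1)m$. The list $\Lcal$ and the function $V_{t+1}$ are $\Fcal_t$-measurable, and $|V_i-V_{t+1}|\le\rho(M)/R$ for $t<i\le N+1$.

We begin with (i). If $x\in\Lcal$ has $V_{t+1}(x)>\epsilon-\rho(M)/R$, then $V_i(x)\ge\beta+\theta/4$ throughout the last $M$ periods. By \eqref{eq:tail}, \eqref{eq:list}, and the choice of $M$, the probability that any such point is accepted is at most $\delta/4$. Every other point of $\Lcal$ satisfies $v(x)\le V_{N+1}(x)\le\epsilon$.

We turn to (ii). Since $\dW(\dist_1,\dist_{N+1})\le\bar\rho$, the random set $\{v^R\le\alpha\}$ lies in the deterministic compact set $\{V_1\le\alpha+\bar\rho/R\}$. If the latter is empty, (ii) is vacuous. Otherwise let $z_0$ be its $f$-minimizer. Apply Lemma~\ref{lem:stage} for $j=0,\dots,n$, starting from $A=\Xcal$ and $z=z_0$. This yields an $\Fcal_t$-measurable point $z_*\in\Lcal$. It lies in the child chosen at stage $0$, so $f(z_*)\le f(z_0)$. It remains to show that $z_*$ is accepted.

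Apply Markov's inequality to $\prod_jZ_j$ and to $2^{\sum_jk_j}$. With probability at least $1-\delta/2$,
\[
\sum_j\ln Z_j\le\ln\frac4\delta,\qquad
\sum_jk_j\ln2\le\frac{3(n+1)m\rho(m)}{R}+\ln\frac4\delta .
\]
On this $\Fcal_t$-measurable event, summing \eqref{eq:stage} gives
\[
V_{t+1}(z_*)\le\alpha+\frac{\bar\rho+25(n+1)\rho(m)}{R}+\frac4m\Big(n(n+1)+3\ln\frac4\delta\Big).
\]
Hence $V_i(z_*)\le\alpha+26\bar\rho/R+\theta/8\le\beta-\theta/4$ in the last $M$ periods. By \eqref{eq:tail}, $z_*$ is then rejected with conditional probability at most $\delta/4$. The failure probabilities sum to at most $\delta$.
\end{proof}

\begin{rem}[Comparison to \cite{ypb}]
For a linear budget we have $\bar\rho=\rho(N)$. Theorem~\ref{thm:upper} then asks for a constant multiple of the radius that \cite{ypb} assigns to the oldest sample in a window of the same length. It assumes convexity in place of independence and of the finiteness or margin conditions. For fixed $\delta$, the window length is
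$N=O\big(n^3/\theta+\epsilon n^2\theta^{-2}\ln(n/\theta)\big)$.
We have not optimized the constants.
\end{rem}

\begin{rem}[Tractability]
For fixed $n$, the method solves polynomially many convex programs. Their number is exponential in $n^2$. The theorem thus describes what the data allow, and does not give a practical algorithm for large $n$.
\end{rem}

\section{The Price of Dependence}\label{sec:lower}

The sequential method pays for the drift once at each of its $n+1$ stages. We now show that a loss of this order is unavoidable. The observations will be small perturbations of an unobserved i.i.d.\ sample. Each is encoded as a chain of sets that interlaces the chain of the corresponding unobserved sample. A longer chain allows a larger radius in Definition~\ref{def:valid}. The task is to lengthen the chains, using few extra variables, while keeping feasible decisions hard to find.

\subsection{Ladders}

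Fix a horizon $N$. All random objects in this subsection and the next take finitely many values.

\begin{defn}
A \emph{ladder of height $h$ in $\R^n$} consists of a finite set $\Sigma$, a map $X:\Sigma\to\R^n$, a random \emph{world} $\omega$, i.i.d.\ \emph{seeds} $\sigma_1,\dots,\sigma_{N+1}$ independent of $\omega$, and subsets of $\Sigma$ that satisfy
\[
K_{1,t}\subseteq H_1(\omega,\sigma_t)\subseteq K_{2,t}\subseteq H_2(\omega,\sigma_t)\subseteq\dots\subseteq K_{h,t}\subseteq H_h(\omega,\sigma_t),\qquad t\in[N].
\]
The \emph{hidden} sets are given by functions $H_j$ that do not depend on $t$. The \emph{visible} sets $K_{j,t}$ are functions of $(\omega,\sigma_1,\dots,\sigma_t)$. We require that $\bigcap_{t\in[N]}K_{1,t}\ne\emptyset$. The ladder is \emph{rooted} if this intersection always contains a point $b(\omega)$ that depends on the world alone. We then write $H_0:=\{b(\omega)\}$. A rooted ladder of height $0$ has the hidden set $H_0$ and no visible sets.
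\end{defn}

A \emph{rule} maps the collection of visible sets to a point $x\in\R^n$. The \emph{value} of a ladder is the maximum, over all rules, of
\[
\Pr\big(x\in\conv X(H^*)\big),\qquad\text{where } H^*:=H_h(\omega,\sigma_{N+1}).
\]
Randomized rules do no better, by averaging.

The value is unchanged if each hull is replaced by its closed $\kappa$-neighborhood, for a sufficiently small $\kappa>0$. Indeed, there are finitely many hulls, and they are compact. We can thus choose $\kappa$ so that every subfamily whose neighborhoods have a common point has a common point itself. A rule may then replace $x$ by a point that lies in all the hulls within distance $\kappa$ of $x$.

\subsection{Stepping Up}

Consider words over $\Z_q$ of a fixed length, in which each position carries a \emph{label} from $\Sigma$. For distinct words $y$ and $z$, let $\lambda(y,z)$ be the label of the first position at which they differ. The next lemma embeds the words with two extra dimensions so that, seen from any word $y$, every other word $z$ lies nearly in the direction that corresponds to $X(\lambda(y,z))$.

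\begin{lem}\label{lem:embed}
Let $\Sigma'$ be the set of these words, let $X:\Sigma\to\R^n$, and let $\kappa>0$. There are an injective map $X':\Sigma'\to\R^{n+2}$ and maps $T_y:\R^{n+2}\to\R^n$, $y\in\Sigma'$, with the following property. Suppose that $H'\subseteq\Sigma'$ and $H\subseteq\Sigma$ satisfy $\lambda(y,z)\in H$ for all $z\in H'\setminus\{y\}$. Then, for every $x\in\conv X'(H')$ other than $X'(y)$, the point $T_y(x)$ is within distance $\kappa$ of $\conv X(H)$.
\end{lem}

\begin{proof}
Identify the words, in lexicographic order, with the integers $1,\dots,P$. Let $p_i$ be the first position at which the words $i$ and $i+1$ differ. For $y<z$, the first position at which $y$ and $z$ differ is $\min_{y\le i<z}p_i$. For a small $\tau\in(0,1)$, define
\[
w_i:=\tau^{p_i}\big(1,X(\lambda(i,i+1))\big)\in\R^{n+1},\qquad
F(s):=\sum_{i=1}^{P-1}\big(s-i-\tfrac12\big)_+w_i,\qquad X'(z):=(z,F(z)).
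\]
The function $F$ is differentiable at the integers. The affine map
$L_y(s,u):=u-F(y)-(s-y)\frac{dF}{ds}(y)$
vanishes at $X'(y)$, and
\[
L_y(X'(z))=\sum_{\min\{y,z\}\le i<\max\{y,z\}}\big|z-i-\tfrac12\big|\,w_i .
\]
Let $z\ne y$, and let $p$ be the first position at which the two words differ. The terms with $p_i=p$ are multiples of $(1,X(\lambda(y,z)))$, and their first coordinates sum to at least $\tau^p/2$. The first coordinates of the other terms sum to at most $P^2\tau^{p+1}$. For sufficiently small $\tau$, it follows that $L_y(X'(z))$ is a positive multiple of a vector $(1,x')$ with $\|x'-X(\lambda(y,z))\|_2\le\kappa$, for all $y\neq z$.

If $x\in\conv X'(H')$ differs from $X'(y)$, then $L_y(x)$ is a nonzero nonnegative combination of such vectors. Hence $L_y(x)=c\,(1,x'')$, where $c>0$ and $x''$ is within $\kappa$ of $\conv X(H)$. Define $T_y(x):=x''$ whenever $L_y(x)$ has the form $c\,(1,x'')$ with $c>0$, and $T_y(x):=0$ otherwise.
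\end{proof}

\begin{lem}\label{lem:step}
Let $q\ge2$, and suppose that a ladder of height $h$ in $\R^n$ has value $\gamma$.
\begin{enumerate}
\item[(a)] If $h\ge1$, there is a rooted ladder of height $h$ in $\R^{n+2}$ with value at most $\gamma+1/q$.
\item[(b)] If the given ladder is rooted, there is a ladder of height $h+1$ in $\R^{n+2}$ with value at most $\gamma+(N+1)/q$.
\end{enumerate}
\end{lem}

\begin{proof}
In both parts the new ground set $\Sigma'$ is a group of labeled words. For $A\subseteq\Sigma$, let $\langle A\rangle$ be the subgroup of words that vanish at all positions whose label is outside $A$. The new world is $(\omega,\zeta)$, where $\zeta$ is uniform on $\Sigma'$ and independent of everything else. The map $X'$ comes from Lemma~\ref{lem:embed}, with $\kappa$ small enough to leave the old value unchanged. Primes denote objects of the new ladder. In each part we exhibit a random word $y$ and a number $\nu$ with three properties.
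\begin{enumerate}
\item[(P1)] The word $y$ is uniform and independent of the old world and seeds. The new visible sets are functions of $y$ and the old visible sets.
\item[(P2)] Given the old world and seeds, there is a position of $y$ on which the new visible sets do not depend.
\item[(P3)] With probability at least $1-\nu$, every $z\in H'^*\setminus\{y\}$ has $\lambda(y,z)\in H^*$.
\end{enumerate}
These properties bound the new value. Let $x$ be the output of a rule for the new ladder. By (P1), $T_y(x)$ is the output of a randomized rule for the old ladder, so it is within $\kappa$ of $\conv X(H^*)$ with probability at most $\gamma$. By (P1), (P2), and the injectivity of $X'$, we have $\Pr(x=X'(y))\le1/q$. By (P3) and Lemma~\ref{lem:embed}, the new value is therefore at most $\gamma+1/q+\nu$.

(a) Let $\Sigma'=\Z_q^{\Sigma}$, with one position for each label, in any order. Keep the seeds, and replace every hidden or visible set $A$ by $\zeta+\langle A\rangle$. The inclusions are preserved, and $\zeta$ is a root. Take $y=\zeta$. Then (P1) holds, and (P3) holds with $\nu=0$. For (P2), take a position whose label lies in $\bigcap_tK_{1,t}$, and hence in every old visible set.

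(b) Let $\Sigma'=(\Z_q^\Sigma)^{N+1}$. A word $z=(z^1,\dots,z^{N+1})$ consists of $N+1$ consecutive blocks, each with one position for each label. Write $z^{\le l}$ for the first $l$ blocks, and $\sm(z^l)\in\Z_q$ for the sum of the letters in block $l$. For $\mu\in\Z_q$ and $W\subseteq\Sigma'$, define
\[
\cl_\mu(W):=W\cup\big\{z\ \big|\ z^{\le l}=\tilde z^{\le l}\text{ and }\sm(\tilde z^l)=\mu\text{ for some }\tilde z\in W,\ l\in[N]\big\}.
\]
This operation preserves inclusions. The new seeds are $(\sigma_t,\mu_t)$, where the $\mu_t$ are uniform on $\Z_q$ and independent of each other and of everything else.

Let $b=b(\omega)$ be the old root. Obtain $y$ from $\zeta$ by changing, in each block $t\in[N]$, the letter with label $b$ so that $\sm(y^t)=\mu_t$. The last block is left unchanged. Thus $y\in\zeta+\langle H_0\rangle$. Define
\begin{align*}
K'_{1,t}&:=\{z\mid z^{\le t}=y^{\le t}\},\\
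H'_{j+1}\big((\omega,\zeta),(\sigma,\mu)\big)&:=\cl_\mu\big(\zeta+\langle H_j(\omega,\sigma)\rangle\big), && j=0,\dots,h,\\
K'_{j+1,t}&:=\cl_{\mu_t}\big(\zeta+\langle K_{j,t}\rangle\big), && j=1,\dots,h.
\end{align*}
The visible sets at time $t$ depend only on the new world and the first $t$ new seeds. Taking $\tilde z=y$ and $l=t$ shows that $K'_{1,t}\subseteq H'_1$ at time $t$. The other inclusions are inherited, and $y\in\bigcap_tK'_{1,t}$. So we have a ladder of height $h+1$.

Given the old world and seeds, the letters of $y$ are independent and uniform, because each changed letter equals $\mu_t$ minus a sum of unchanged ones. We also have $\mu_t=\sm(y^t)$ for $t\in[N]$, and $\zeta+\langle K_{j,t}\rangle=y+\langle K_{j,t}\rangle$ since $b\in K_{j,t}$. This proves (P1). For (P2), take the position with label $b$ in block $N+1$.

For (P3), suppose that $\mu_{N+1}\notin\{\mu_1,\dots,\mu_N\}$. This has probability at least $1-N/q$. Since $\sigma_{N+1}$ is distributed like $\sigma_1$, we have $b\in H^*$, and so $H'^*=\cl_{\mu_{N+1}}(y+\langle H^*\rangle)$. Let $z\in H'^*\setminus\{y\}$. If $z\in y+\langle H^*\rangle$, then $\lambda(y,z)\in H^*$. Otherwise $z^{\le l}=\tilde z^{\le l}$ for some $\tilde z\in y+\langle H^*\rangle$ and $l\in[N]$ with $\sm(\tilde z^l)=\mu_{N+1}\ne\sm(y^l)$. Then $\tilde z$ differs from $y$ within the first $l$ blocks, and $\lambda(y,z)=\lambda(y,\tilde z)\in H^*$. Hence (P3) holds with $\nu=N/q$.
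\end{proof}

\subsection{Lower Bound on the Radius}

\begin{thm}\label{thm:lower}
Let $n\ge5$, $h:=\lfloor(n-1)/4\rfloor$, and $R\le h\rho(1)/(4\theta)$. For every $N$ and every $\gamma>0$, there is an instance with $f=0$ that has the following property. For every method, there is an admissible process under which some decision satisfies $v^R(x)\le\alpha$, while the method returns a point with $v(\widehat x)\le\epsilon$ with probability at most $\gamma$.
\end{thm}

\begin{proof}
A root chosen uniformly from $q$ points of the real line gives a rooted ladder of height $0$ and value $1/q$. Apply part (b) and then part (a) of Lemma~\ref{lem:step}, and do this $h$ times. The result is a rooted ladder of height $h$ in $\R^{4h+1}\subseteq\R^n$, with value at most $(1+h(N+2))/q$. Choose $q$ so that this is at most $\gamma/2$.

We turn the ladder into an instance. Put $\Delta:=\rho(1)/(4\theta)$, so that $R\le h\Delta$. Let $\Xi:=\{-h\Delta,\dots,-\Delta,0,\Delta\}^\Sigma$ with the norm $\|\cdot\|_\infty$, and let $\Xcal:=\conv X(\Sigma)$. Let $g(x,u)$ be the Euclidean distance from $x$ to $\conv\{X(z)\mid u_z\le0\}$, and set $g(x,u)=1$ if that set is empty. Assumption~\ref{ass:convex} holds.

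Next we define the data. For $z\in\Sigma$, let $\ell_t(z)$ be the least $j\in\{0,\dots,h\}$ with $z\in H_j(\omega,\sigma_t)$. For $t\le N$, let $k_t(z)$ be the least $j\in[h]$ with $z\in K_{j,t}$. In either case use $h+1$ if there is no such $j$. The interlacing gives
\begin{equation}\label{eq:interlace}
\ell_t(z)\le k_t(z)\le\ell_t(z)+1.
\end{equation}
In each period $t\le N$, toss an independent three-sided coin and set
\[
(\bxi_t,\bfeta_t):=
\begin{cases}
\big(\Delta(k_t-h),\ \Delta(\ell_t-h)\big)&\text{with probability }2\theta,\\
(\Delta\mathbf 1,\ \Delta\mathbf 1)&\text{with probability }\alpha,\\
(-h\Delta\mathbf 1,\ -h\Delta\mathbf 1)&\text{otherwise},
\end{cases}
\]
where $\mathbf 1$ is the vector of ones. Note that $\alpha+2\theta\le2\epsilon\le1$. For $t>N$, define $\bfeta_t$ in the same way, using further i.i.d.\ seeds and coins, and put $\bxi_t:=\bfeta_t$.

Each fixed world $\omega$ now gives a process. The vectors $\bfeta_t$ have a common distribution $\dist^\omega$, each is independent of the earlier samples, and $\dist_{N+1}=\dist^\omega$. By \eqref{eq:interlace}, the conditional mean of $\|\bxi_t-\bfeta_t\|_\infty$ given the earlier samples is at most $2\theta\Delta$. Hence $\dW(\dist_t,\dist^\omega)\le\rho(1)/2$ for every $t$, and the process is admissible.

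In the first and third cases above, the coordinate $b(\omega)$ of $\bfeta_t$ equals $-h\Delta$. That coordinate is then nonpositive throughout the ball of radius $R$ around $\bfeta_t$. It follows that $v^R(X(b(\omega)))\le\alpha$.

Finally, let the world be random, and let $\widehat x$ be the output of any method, with abstention replaced by an arbitrary point. The data are functions of the visible sets and of independent coins, so the method is a randomized rule. Let $\pi$ be the conditional probability that $\widehat x\in\conv X(H^*)$, given $\omega$ and $\widehat x$. Then $\E\pi\le\gamma/2$. In the first case above, the constraint at $\bfeta_{N+1}$ reads $x\in\conv X(H^*)$. In the second case, every decision violates it. Thus
\[
v(\widehat x)\ge\alpha+2\theta(1-\pi),
\]
and $v(\widehat x)\le\epsilon$ forces $\pi\ge1/2$. By Markov's inequality, this has probability at most $\gamma$. The same bound must hold for at least one fixed world.
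\end{proof}

\begin{cor}\label{cor:price}
Suppose that $\rho(k)=\rho_0$ for all $k\ge1$. Then, for every $n\ge1$,
\[
\frac{\rho_0}{\theta}\le\Rind\le\frac{4\rho_0}{\theta}
\qquad\text{and}\qquad
\frac{n\rho_0}{20\,\theta}\le\Rdep\le\frac{208(n+2)\rho_0}{\theta}.
\]
\end{cor}

\begin{proof}
The bounds on $\Rind$ are those of Proposition~\ref{prop:ind}. The upper bound on $\Rdep$ is Theorem~\ref{thm:upper} with $\bar\rho=(n+2)\rho_0$. For $n\le20$, the lower bound follows from $\Rdep\ge\Rind$. For $n>20$, it follows from Theorem~\ref{thm:lower}, since $h/4\ge(n-4)/16\ge n/20$.
\end{proof}

\begin{rem}[Growing Budgets]
The same argument gives $\Rdep\ge n\rho(1)/(20\theta)$ for every budget. With $c$ as in Proposition~\ref{prop:ind}, taken to be an integer, we obtain
\[
\frac{\Rdep}{\Rind}\ge\frac{n\rho(1)}{80\,\rho(cn)}.
\]
The price of dependence is therefore unbounded in $n$ whenever $\rho(k)=o(k)$. For a diffusive budget $\rho(k)\propto\sqrt k$ and fixed $\alpha,\epsilon,\delta$, it is at least of order $\sqrt n$.
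\end{rem}

\begin{rem}[Scope of the Lower Bound]
The instance in Theorem~\ref{thm:lower} uses the maximum norm. Its dimension $d=|\Sigma|$ is a tower of exponentials, and it grows with $N$. The theorem limits guarantees that hold uniformly over instances, as those of the scenario approach do. It does not exclude smaller radii when the sample size may depend on $d$, or when the robust program in Definition~\ref{def:valid} is further tightened by a margin.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

A Wasserstein budget on conditional distributions is enough to obtain feasible solutions of convex chance constrained programs from one dependent trajectory, with a sample size that does not involve the dimension of the uncertainty. For a constant budget, dependence multiplies the necessary robustness radius by a factor of order $n$, and a sequential method attains this order. We have not determined the price of dependence for linear budgets, or the smallest sample size at which the optimal radius is attained. It is also open whether the same guarantee can be obtained from a number of convex programs that is polynomial in $n$.

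\begin{thebibliography}{99}

\bibitem{luedtke} J.~Luedtke and S.~Ahmed, ``A sample approximation approach for optimization with probabilistic constraints,'' \emph{SIAM J. Optim.}, vol.~19, no.~2, 2008.

\bibitem{calafiore} G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, 2006.

\bibitem{campi08} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, no.~3, 2008.

\bibitem{campi11} M.~C. Campi and S.~Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol.~148, no.~2, 2011.

\bibitem{erdogan} E.~Erdo\u{g}an and G.~Iyengar, ``Ambiguous chance constrained problems and robust optimization,'' \emph{Math. Program.}, vol.~107, 2006.

\bibitem{ypb} S.~Yan, F.~Parise, and E.~Bitar, ``Data-driven approximations of chance constrained programs in nonstationary environments,'' arXiv:2205.03748, 2022.

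\bibitem{shukla} A.~Shukla, Q.~Zhang, and L.~Xie, ``Sample complexity of chance constrained optimization in dynamic environment,'' preprint, 2024.

\bibitem{keehan} D.~S.~T. Keehan, E.~J. Anderson, and W.~Wiesemann, ``Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data,'' arXiv:2510.18566, 2025.

\bibitem{lauer} F.~Lauer, ``Uniform risk bounds for learning with dependent data sequences,'' preprint hal-04037480, 2023.

\bibitem{zhu} Q.~Zhu and Z.~Han, ``Performative scenario optimization,'' arXiv:2603.29982, 2026.

\bibitem{blanc} G.~Blanc and G.~Valiant, ``Adaptive and oblivious statistical adversaries are equivalent,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2025.

\bibitem{beimel} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer, ``Private center points and learning of halfspaces,'' in \emph{Proc. Conf. Learning Theory}, 2019.

\bibitem{ehr} P.~Erd\H{o}s, A.~Hajnal, and R.~Rado, ``Partition relations for cardinal numbers,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~16, 1965.

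\bibitem{elias} M.~Eli\'a\v{s}, J.~Matou\v{s}ek, E.~Rold\'an-Pensado, and Z.~Safernov\'a, ``Lower bounds on geometric Ramsey functions,'' \emph{SIAM J. Discrete Math.}, vol.~28, no.~4, 2014.

\bibitem{bun} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan, ``Differentially private release and learning of threshold functions,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2015.

\bibitem{clarkson} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.

\bibitem{grammatico} S.~Grammatico, X.~Zhang, K.~Margellos, P.~Goulart, and J.~Lygeros, ``A scenario approach for non-convex control design,'' arXiv:1401.2200, 2014.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
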